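# On the Size of Coresets with Absolute Error for k-Median and k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-median coreset of Har-Peled and Kushal errs by at most $\varepsilon$ times the *optimal* price, on every set of $k$ centers. We ask how small a coreset in $\mathbb{R}^d$ with this guarantee can be, for $k$-median and for the square root of the $k$-means price. Let $D=\min(k,d)$, let $k\ge 32$, and let $\varepsilon$ be below an absolute constant. We show that the worst-case size is $\Theta(kD\log(2k/D)/\varepsilon^2)$ when $D\ge 2^{1/\varepsilon^3}\log\log k$. The same formula holds up to a factor $\mathrm{polylog}(1/\varepsilon)$ once $d$ exceeds a constant multiple of $\log(1/\varepsilon)+\log\log k$. The lower bounds allow arbitrary coreset points with positive weights.

## 1 Introduction

In *$k$-median clustering*, the price of a set $C$ of $k$ centers for a point set $P\subseteq\mathbb{R}^d$ is the total distance from the points to their nearest centers. In *$k$-means clustering*, the distances are squared. A coreset is a small weighted set that stands in for $P$ when prices are evaluated. The usual requirement is a relative error of $\varepsilon$ for every $C$.

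Har-Peled and Kushal [HK07] gave the first coresets whose size does not depend on $|P|$, and their analysis proves more than this requirement. For $k$-median, the proof of their Theorem 2.9 bounds the error by $\varepsilon$ times the optimal price, however expensive $C$ is. We call such a coreset *absolute*. It measures the difference between any two clusterings, such as the gain from moving one center of a poor solution, on the scale of the optimum.

For $k$-means, the corresponding guarantee concerns the square root of the price. This is what the Cauchy–Schwarz estimate in the proof of their Theorem 3.5 controls. Cheaply snapping the points to a small set, as in [HM04], also gives absolute coresets, but it needs $\Omega(\log|P|)$ points [HK07, Appendix A].

Har-Peled and Kushal asked whether their sizes can be reduced, and what happens in high dimensions. For relative error in unrestricted dimension, the answers are now known up to logarithmic factors.

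**$k$-median clustering.** The size in [HK07] is $O(k^2/\varepsilon^d)$ for fixed $d$. Feldman and Langberg [FL11] obtained $\widetilde O(kd/\varepsilon^2)$ by sampling. In unrestricted dimension the optimal size is $\widetilde\Theta(\min(k^{4/3}/\varepsilon^2,k/\varepsilon^3))$. See [CLSS22, CLS+22, HLW24] for the upper bounds. The lower bounds are due to Huang *et al.* [HLW24], Hu *et al.* [HHLX26] and Prabhu *et al.* [PSS26].

**$k$-means clustering.** Here the size in [HK07] is $O(k^3/\varepsilon^{d+1})$, and the same papers give $\widetilde\Theta(\min(k^{3/2}/\varepsilon^2,k/\varepsilon^4))$. With capacity constraints, Prabhu *et al.* [PSS26] show that the optimal size rises to $\widetilde\Theta(\min(k^2/\varepsilon^2,k/\varepsilon^4))$, and to $\widetilde\Theta(\min(k^{3/2}/\varepsilon^2,k/\varepsilon^3))$ for $k$-median. For fixed $\varepsilon$, all of these optimal sizes are nearly linear in $k$.

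**Our Results.** We show that these improvements are impossible if the original guarantee is kept. Throughout, logarithms are to base two, and

$$D=\min(k,d),\qquad H=kD\log(2k/D).$$

Let $k\ge32$, and let $\varepsilon$ be below an absolute constant. For both problems, the worst-case size of an absolute coreset is

- $\Omega(H/(\varepsilon^2\log^6(1/\varepsilon)))$, if $d$ is at least a suitable constant times $\log(1/\varepsilon)+\log\log k$ (Theorem 3.2);
- $\Omega(H/\varepsilon^2)$, if $D\ge2^{1/\varepsilon^3}\log\log k$ (Theorem 3.5);
- $O((H+k\log^3(2/\varepsilon))/\varepsilon^2)$, in every dimension (Theorem 4.4).

The hidden constants are absolute. The lower bounds use unweighted inputs, and hold for coresets with arbitrary locations and positive weights. The upper bound uses input points.

Thus, for a fixed small $\varepsilon$ and $d\ge k$, the size is $\Theta(k^2)$. As far as we know, the best previous lower bounds were the nearly linear ones inherited from relative error. When $d$ lies between a large multiple of $\log\log k$ and $k^{0.99}$, the size is $\Theta(kd\log k)$. Csikós *et al.* [CKM18] showed that a factor $\log k$ appears in the VC-dimension used to analyze sampling. For absolute coresets, no construction avoids this factor.

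Our input consists of $\Theta(k)$ distant copies of one cloud of points. Centers near infinity act as affine functions, and we can switch $\Theta(H/k)$ such functions on and off independently in every copy. Convexity then forces the coreset to reproduce many histograms of the cloud, and a counting argument shows that this takes many points.

The closest earlier constructions are those of [HLW24, HHLX26, PSS26]. They also repeat a labeled cloud around many anchors, and let one center encode a sign for each anchor. Parity tests on a cloud of logarithmic dimension appear in [HHLX26], and earlier for subspace sketches in [LWW20]. Our switches come from the boxes of Pach and Tardos [PT13] and Kupavskii *et al.* [KMP16], lifted essentially as in [CKM18].

To remove all logarithmic losses, we use the axis-parallel lines of a grid of very high dimension. This rests on the fact, familiar in communication complexity [HHH23], that Hamming distance one can be recognized with constant margin. We show that this cloud is rigid enough for arbitrary coreset points to be moved onto the grid.

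Section 2 reduces the problem to histograms, and Section 3 proves the lower bounds. The upper bound is in Section 4, and open problems are in Section 5.

## 2 From Coresets to Histograms

### 2.1 Preliminaries

**Weighted sets.** A weighted set $P$ is finite, and its weights $w_p$ are positive. We write $w(P)$ for its total weight, and $F(P)=\sum_p w_pF(p)$ for a function $F$. The distance from $p$ to a set $C$ is $\mathbf d(p,C)$.

**Absolute coreset.** Fix $z=1$ for $k$-median, or $z=2$ for $k$-means. Let

$$\rho_C(P)=\Big(\sum_{p\in P}w_p\,\mathbf d(p,C)^z\Big)^{1/z},\qquad \rho_{\rm opt}=\min_{1\le|C|\le k}\rho_C(P).$$

A weighted set $S\subseteq\mathbb{R}^d$ is an *absolute $(k,\varepsilon)$-coreset* of $P$ if $|\rho_C(S)-\rho_C(P)|\le\varepsilon\rho_{\rm opt}$ for every nonempty set $C\subseteq\mathbb{R}^d$ of at most $k$ points. We always assume $0<\varepsilon<1$.

**Tests.** A *test* $g$ is a list of affine functions $g_1,g_2,\ldots$ whose gradients are unit vectors. The *label* of a point $y$ is the first index $j$ maximizing $g_j(y)$. The test has *margin* $\gamma$ on $Y$ if, at every point of $Y$, the function of its label exceeds all the others by at least $\gamma$. For weighted sets $Q$ and $Q'$, let

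$$\Delta_g(Q,Q')=\sum_j\big|w(Q[j])-w(Q'[j])\big|,$$

where $Q[j]$ is the part of $Q$ with label $j$.

**Lemma 2.1** *Let $w(P)=W$ and $\rho_{\rm opt}\le W^{1/z}$, and let $S$ be an absolute $(k,\varepsilon)$-coreset of $P$. Then $w(S)=W$. Moreover, $|F(S)-F(P)|\le\varepsilon W$ whenever $F$ is a maximum of at most $k$ affine functions with unit gradients.*

*Proof:* For each function $\langle u,x\rangle+\beta$, place a center at $(R-\beta)u$, and let $R\to\infty$. Then $\mathbf d(x,C)=R-F(x)+O(1/R)$ for every fixed $x$. Hence, for $Q\in\{P,S\}$,

$$\rho_C(Q)=w(Q)^{1/z}\big(R-F(Q)/w(Q)\big)+o(1).$$

The two values differ by at most $\varepsilon W^{1/z}$ for every $R$. This gives both claims. ■

### 2.2 Construction

We use the following result of [KMP16], in the form quoted in [CKM18, Section 3].

**Lemma 2.2** *For all integers $b,r\ge1$, there is a family of $b(r+4)2^{r-1}$ closed axis-parallel boxes in $\mathbb{R}^{2b}$ with the following property. For every subfamily, some set of $2^r$ points meets all the boxes of the subfamily and none of the others.*

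Assume $D\ge32$. Let $b=\lfloor D/16\rfloor$, and let $r\ge1$ be the largest integer for which

$$K=b(r+4)2^{r-1}\le k.$$

Put $t=\lfloor k/2^{r+1}\rfloor$ and $d'=d-4b\ge d/2$. Since $k<b(r+5)2^r$, we have $K\ge k/3$ and $r+4=\Theta(\log(2k/D))$. We also have $b(r+4)/4\le k/2^{r+1}<b(r+5)/2$. Therefore

$$t\ge2,\qquad t(2^r+1)\le k,\qquad Kt=\Theta(H).$$

**Lemma 2.3** *For every $\eta>0$ there are distinct points $a_1,\ldots,a_K\in\mathbb{R}^{4b}$ with the following property. For every $I\subseteq[K]$ there is a set $\mathcal L_I$ of at most $2^r$ linear functions such that $\min_{\lambda\in\mathcal L_I}\lambda(a_i)$ lies in $[0,\eta]$ for $i\in I$, and is at least $1$ for $i\notin I$.*

*Proof:* Fix a point set from Lemma 2.2 for each $I$. Map a box $\prod_l[\alpha_l,\beta_l]$ to the point $a=(e^{\Gamma\alpha_l},e^{-\Gamma\beta_l})_{l\le2b}$. Map a point $x$ to the linear function of $a$ given by

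$$\lambda(a)=\frac{\eta}{4b}\sum_{l=1}^{2b}\Big(e^{\Gamma(\alpha_l-x_l)}+e^{\Gamma(x_l-\beta_l)}\Big).$$

This value is positive. It is at most $\eta$ if $x$ is in the box, and otherwise it tends to infinity with $\Gamma$. Only finitely many points $x$ are involved, so one large $\Gamma$ works for all of them. ■

Apply the lemma with $\eta=\varepsilon/7$. Choose $\Lambda$ so large that $\|\nabla\lambda\|\le\eta\Lambda$ for every function in every $\mathcal L_I$. For a nonempty finite set $Y$ of unit vectors in $\mathbb{R}^{d'}$, our input is

$$P(Y)=\{(\Lambda a_i,y)\mid i\in[K],\ y\in Y\}\subseteq\mathbb{R}^d.$$

All the weights are one, so the total weight is $W=K|Y|$.

### 2.3 Correctness

**Theorem 2.4** *Let $S$ be an absolute $(k,\varepsilon)$-coreset of $P(Y)$. There are weighted sets $S_1,\ldots,S_K\subseteq\mathbb{R}^{d'}$, of total size at most $|S|$ and total weight $W$, such that:*

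*(i) $\sum_i\sum_{s\in S_i}w_s\|s\|\le(1+\varepsilon)W$.*

*(ii) If $g$ is a test on $\mathbb{R}^{d'}$ with at most $t$ functions, and $G=\max_jg_j$, then $\sum_iG(S_i)\ge K\,G(Y)-\varepsilon W$.*

*(iii) If this test has margin $\gamma\in(0,1]$ on $Y$, then $\sum_i\Delta_g(S_i,Y)\le6\varepsilon W/\gamma$.*

*Proof:* Write $P=P(Y)$, and let $A$ be the set of *anchors* $(\Lambda a_i,0)$. We have $\rho_{\rm opt}\le\rho_A(P)=W^{1/z}$, so Lemma 2.1 applies. Also $\rho_A(S)\le(1+\varepsilon)W^{1/z}$, and Hölder's inequality gives

$$\sum_{s\in S}w_s\,\mathbf d(s,A)\le(1+\varepsilon)W.\tag{1}$$

Assign each point of $S$ to a nearest anchor. Let $S_i$ consist of the points assigned to the $i$th anchor, projected to the last $d'$ coordinates. Now (i) follows from (1), and (ii) follows from Lemma 2.1.

For (iii), let $I_j=\{i\mid w(S_i[j])>|Y[j]|\}$. For each label $j$ and each $\lambda\in\mathcal L_{I_j}$, define

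$$\hat g_{j,\lambda}(x,y)=g_j(y)+\gamma-\lambda(x)/\Lambda-(1-\kappa)\langle\nabla g_j,y\rangle,\qquad \kappa=\sqrt{1-\|\nabla\lambda\|^2/\Lambda^2}.$$

This function has a unit gradient, and $1-\kappa\le\eta$. At distance $\delta$ from the $i$th anchor, it differs from $g_j(y)+\gamma-\lambda(a_i)$ by at most $2\eta\delta$. Let $F$ be the maximum of all the $g_j$ and all the $\hat g_{j,\lambda}$. There are at most $t(2^r+1)\le k$ of them.

Consider a point $(\Lambda a_i,y)$ of $P$ with label $j$. By the margin and Lemma 2.3,

$$F(\Lambda a_i,y)\le G(y)+\gamma\mathbf 1[i\in I_j]+2\eta.$$

Next, consider a point $s=(x,y)$ of $S$ with anchor $i$ and label $j$. No margin is needed for the opposite inequality

$$F(s)\ge G(y)+\gamma\mathbf 1[i\in I_j]-\eta-2\eta\,\mathbf d(s,A).$$

Let $E=\sum_j\sum_{i\in I_j}(w(S_i[j])-|Y[j]|)$. Summing these inequalities and using (1), we get

$$F(S)-F(P)\ge G(S)-G(P)+\gamma E-7\eta W.$$

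Lemma 2.1, applied to $F$ and to $G$, yields $\gamma E\le3\varepsilon W$. Since the total weights agree, $\sum_i\Delta_g(S_i,Y)=2E$. ■

## 3 Lower Bounds

It remains to choose a cloud $Y$ whose histograms have no sparse approximation. Lemma 3.1 gives a general criterion, which we then apply to two clouds. Both use a *code*, by which we mean unit vectors $e_1,e_2,\ldots$ with $|\langle e_j,e_{j'}\rangle|\le1/2$ for $j\ne j'$. Random sign vectors give a code of size $q$ in dimension $O(\log 2q)$.

### 3.1 Sparse approximation

Let $X\subseteq Z$ be finite sets with $|X|=n=qM$ and $|Z|\le2^Ln$, where $L\ge1$. Let $(\chi_\pi)$ be a finite family of matrices in $\{0,\pm1\}^{q\times Z}$. Assume that every column has exactly one nonzero entry, and that every row has exactly $M$ nonzero entries in the columns of $X$. Define a seminorm on $\mathbb{R}^Z$ by

$$\|\mu\|_*=\operatorname{avg}_\pi\|\chi_\pi\mu\|_1.$$

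For $\xi\in\{\pm1\}^X$, extended by zeros, let $\theta(\xi)$ be the restriction to $X$ of $\operatorname{avg}_\pi\chi_\pi^{\mathsf T}\operatorname{sign}(\chi_\pi\xi)$. Here $\operatorname{sign}0=0$.

**Lemma 3.1** *There are absolute constants $c_0>0$ and $n_0$ for which the following holds. Suppose that $n\ge n_0$, and that $\mathbb E\|\theta(\xi)\|^2\le2q$ for uniformly random $\xi$. Then there is a nonempty $Y\subseteq X$ such that*

$$\sum_{i=1}^K\|\mathbf 1_Y-\mu_i\|_*>c_0Kn/\sqrt M$$

*for all nonnegative $\mu_1,\ldots,\mu_K\in\mathbb{R}^Z$ with total weight at most $Kn$ and total support size at most $c_0Kn/L$.*

*Proof:* Put $\sigma=q\sqrt M=n/\sqrt M$. A sum of $M$ random signs has second moment $M$ and expected absolute value at least $\sqrt{M/3}$. Thus $\mathbb E\|\xi\|_*\ge\sigma/\sqrt3$ and $\mathbb E\|\xi\|_*^2\le\sigma^2$. By the Paley–Zygmund inequality, $\|\xi\|_*\ge\sigma/4$ with probability at least $1/10$. Call $\xi$ *good* if in addition $\|\theta(\xi)\|^2\le40q$. By Markov's inequality, at least $2^n/20$ vectors are good.

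For a good $\xi$ and any $\xi'\in\{\pm1\}^X$,

$$\|\xi-\xi'\|_*\ge\langle\theta(\xi),\xi-\xi'\rangle=\|\xi\|_*-\langle\theta(\xi),\xi'\rangle.$$

So $\|\xi-\xi'\|_*\le\sigma/8$ requires $\langle\theta(\xi),\xi'\rangle\ge\sigma/8$. By Hoeffding's inequality, at most $2^ne^{-n/5120}$ vectors $\xi'$ satisfy this. Identify $\xi$ with the set $Y$ on which it is positive, so that $\xi-\xi'=2(\mathbf 1_Y-\mathbf 1_{Y'})$. Then a ball of radius $\sigma/32$ contains $\mathbf 1_Y$ for at most $2^ne^{-n/5120}$ good sets $Y$.

Let $c>0$ be a small constant, and let $m=cn/L$. Consider the nonnegative integer vectors on $Z$ with support size at most $m$ and sum at most $5n$. Each is determined by its support and its set of partial sums. Hence their number is at most

$$(e|Z|/m)^m(5en/m)^m\le\exp\big(O(c\log(1/c))\,n\big).$$

For small $c$ and large $n$, some good set $Y$ is therefore at distance more than $\sigma/32$ from all of them. In particular, $Y$ is nonempty.

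Now let $\mu\ge0$ have support size at most $m$ and sum at most $4n$. Round its entries to neighboring integers, independently and without bias. The result $\mu'$ is one of the vectors just counted. A row of $\chi_\pi$ that meets the support in $m'$ places has expected absolute error at most $\sqrt{m'}$. Hence $\mathbb E\|\mu-\mu'\|_*\le\sqrt{qm}\le\sqrt c\,\sigma$. For small $c$, it follows that $\|\mathbf 1_Y-\mu\|_*>c\sigma$.

Take $c_0=c/4$. At least half of the $\mu_i$ have support size at most $m$ and sum at most $4n$, and the lemma follows. ■

### 3.2 A cloud of logarithmic dimension

#### 3.2.1 Construction

Let $h$ be the largest odd integer with $6\varepsilon h^22^{h/2}\le c_0$, and let $M=2^h$. For small $\varepsilon$ we have $h\ge5$, $h=O(\log(1/\varepsilon))$ and $M=\Omega(1/(\varepsilon^2h^4))$. Take a code of size $q=\lfloor t/2\rfloor$, and let

$$X=\Big\{\big(e_j/\sqrt2,\ v/\sqrt{2h}\big)\ \Big|\ j\in[q],\ v\in\{\pm1\}^h\Big\}.$$

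Write $(x,y)$ for the two corresponding blocks of coordinates of a point of $\mathbb{R}^{d'}$. Any other coordinates are ignored. For a nonempty $T\subseteq[h]$ and $l\in[h]$, put

$$f_{T,l}(y)=\frac1{\sqrt{|T|}}\Big(\sum_{i\in T}y_i-\frac{|T|+1-2l}{\sqrt{2h}}\Big).$$

The test $g^{T,l}$ consists of the $2q$ functions $(\langle e_j,x\rangle\pm f_{T,l}(y))/\sqrt2$, with the labels $(j,\pm)$ in lexicographic order.

#### 3.2.2 Correctness

**Theorem 3.2** *There are absolute constants $c_1,\varepsilon_0>0$ for which the following holds, for both $k$-median and $k$-means. Let $k\ge32$, $\varepsilon\le\varepsilon_0$ and $d\ge c_1(\log(1/\varepsilon)+\log\log k)$. Then there is an unweighted set in $\mathbb{R}^d$ all of whose absolute $(k,\varepsilon)$-coresets have size $\Omega(H/(\varepsilon^2\log^6(1/\varepsilon)))$.*

*Proof:* The cloud needs $h+O(\log t)=O(\log(1/\varepsilon)+\log d+\log\log k)$ dimensions, so it fits in $\mathbb{R}^{d'}$. On $X$ we have $|f_{T,l}|\ge1/(\sqrt2h)$. A wrong sign therefore loses at least $1/h$, and a wrong index $j$ loses at least $1/4$. Thus every test has margin $1/h$ on $X$.

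Consider an arbitrary point $s\in\mathbb{R}^{d'}$. The index $j(s)$ in its label is the same for all the tests. Let $\sigma_{T,l}(s)$ be the sign in its label, and define

$$\omega_T(s)=\sum_{l=1}^h(-1)^{l-1}\sigma_{T,l}(s).$$

As $l$ increases, the signs are first negative and then positive. Since $h$ is odd, $\omega_T(s)$ equals $-1$ raised to the number of negative signs. For a point of $X$, this is $\prod_{i\in T}v_i$.

Call $(j(s),(\omega_T(s))_T)$ the *profile* of $s$, and let $Z$ be the set of all profiles. The signs are determined by a face in an arrangement of at most $hM$ hyperplanes in $\mathbb{R}^h$. Hence $|Z|\le q\,2^{O(h^2)}$, and we may take $L=O(h^2)$. Distinct points of $X$ have distinct profiles, so we regard $X$ as a subset of $Z$.

Let $\chi_T$ have the entry $\omega_T(s)$ in row $j(s)$ of the column of $s$. The $M-1$ functions $\prod_{i\in T}v_i$ are orthogonal, and each has squared norm $M$. Thus $\|\theta(\xi)\|^2\le qM/(M-1)\le2q$ for every $\xi$. Let $Y$ be the set given by Lemma 3.1.

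Let $S$ be an absolute coreset of $P(Y)$. Take the sets $S_i$ of Theorem 2.4, and let $\mu_i$ record the weight of each profile in $S_i$. By the definition of $\omega_T$ and Theorem 2.4 (iii),

$$\sum_i\|\mathbf 1_Y-\mu_i\|_*\le\operatorname{avg}_T\sum_{l=1}^h\sum_i\Delta_{g^{T,l}}(S_i,Y)\le6\varepsilon h^2Kn\le c_0Kn/\sqrt M.$$

Lemma 3.1 now implies that $|S|>c_0KqM/L=\Omega(H/(\varepsilon^2h^6))$. ■

### 3.3 Removing the logarithms

The cloud above loses logarithms for two reasons. Its tests recover a parity only with an error of order $\varepsilon h^2$, and it has many more profiles than points. The next cloud has tests with constant margin, and allows us to take $Z=X$.

#### 3.3.1 Construction

Let $M=\lfloor(c_2/\varepsilon)^2\rfloor$, where $c_2>0$ is a small absolute constant. Assume that $M\ge4$ and $t>M^{M-1}$. Put $q_0=\lfloor(t-1)/M^{M-1}\rfloor$ and $q=q_0M^{M-1}=\Theta(t)$. Consider the grid $X=[q_0]\times[M]^M$, which has $n=qM$ points.

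A *line in direction* $\pi\in[M]$ is obtained from a point $(j,x_1,\ldots,x_M)$ by letting $x_\pi$ vary. The $q$ lines in each direction partition $X$.

Let $u_0,\ldots,u_M$ be orthonormal, and let $v_i=(u_0+u_i)/\sqrt2$ for $i\in[M]$. Using a code of size $q_0$, identify a grid point with the unit vector

$$e_j\otimes v_{x_1}\otimes\cdots\otimes v_{x_M}.$$

For a line $\ell$ in direction $\pi$, let $\psi(\ell)$ be the same product with $v_{x_\pi}$ replaced by $u_0$. We have $\langle v_i,u_0\rangle=1/\sqrt2$, and $\langle v_i,v_{i'}\rangle=1/2$ for $i\ne i'$. This gives two facts.

- For $p\in X$, the product $\langle p,\psi(\ell)\rangle$ is $1/\sqrt2$ if $p\in\ell$, and is at most $1/(2\sqrt2)$ otherwise.
- For lines in different directions, $\langle\psi(\ell),\psi(\ell')\rangle$ is $1/2$ if they meet, and is at most $1/4$ otherwise.

The test $g^\pi$ consists of the functions $\langle\psi(\ell),\cdot\rangle$ for the lines in direction $\pi$. It has margin $1/3$ on $X$. We reserve one more unit vector $f$, orthogonal to all the tensors. The construction uses $O((M+1)^M\log t)$ dimensions, and for now we assume that it fits in $\mathbb{R}^{d'}$.

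#### 3.3.2 Correctness

An arbitrary point $s\in\mathbb{R}^{d'}$ receives lines $\ell_1(s),\ldots,\ell_M(s)$ as its labels. Let $\beta(s)$ be the fraction of the $M^2$ ordered pairs of these lines that are disjoint.

**Lemma 3.3** *For every $s$, some point of $X$ lies on at least $(1-4\beta(s))M$ of the lines $\ell_\pi(s)$.*

*Proof:* We may assume that $\beta=\beta(s)\le1/4$. One of the lines, say $\ell$, meets $m\ge(1-\beta)M$ of them, itself included. Let $m'$ be the largest number of the lines through one point of $\ell$. Two other lines that meet $\ell$ at different points are disjoint, because they differ in the coordinate that varies along $\ell$. Therefore $(m-1)(m-m')\le\beta M^2$. Since $m-1\ge M/2$, we get $m'\ge(1-3\beta)M$. ■

**Lemma 3.4** *Let $Y\subseteq X$ be nonempty, and let $S_1,\ldots,S_K$ be as in Theorem 2.4. Then $\sum_i\sum_{s\in S_i}w_s\beta(s)=O(\varepsilon+1/M)\,W$.*

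*Proof:* All sums over $s$ range over all the $S_i$. Let $\bar\psi(s)=\operatorname{avg}_\pi\psi(\ell_\pi(s))$. By the second fact above, $2\|\bar\psi(s)\|^2\le1+1/M-\beta(s)/2$. Averaging Theorem 2.4 (ii) over the tests $g^\pi$ gives

$$(1-2\varepsilon)W\le\sqrt2\sum_sw_s\langle s,\bar\psi(s)\rangle\le\sum_sw_s\|s\|\Big(1+\frac1M-\frac{\beta(s)}4\Big).$$

Together with Theorem 2.4 (i), this yields $\sum_sw_s\|s\|\beta(s)\le(12\varepsilon+8/M)W$. That takes care of the points with $\|s\|\ge1/4$.

For the remaining points, add the function $\langle f,\cdot\rangle+1/2$ to the test $g^1$. The new test has $q+1\le t$ functions and margin $1/5$ on $X$. No point of $X$ gets the new label, while every point with $\|s\|<1/4$ does. By Theorem 2.4 (iii), these points have total weight at most $30\varepsilon W$. ■

**Theorem 3.5** *There is an absolute constant $\varepsilon_0>0$ for which the following holds, for both $k$-median and $k$-means. Let $k\ge32$, $\varepsilon\le\varepsilon_0$ and $D\ge2^{1/\varepsilon^3}\log\log k$. Then there is an unweighted set in $\mathbb{R}^d$ all of whose absolute $(k,\varepsilon)$-coresets have size $\Omega(H/\varepsilon^2)$.*

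*Proof:* For small $\varepsilon$ we have $(M+1)^M\le2^{1/(2\varepsilon^3)}\le\sqrt D$. Also $t=\Omega(D)$ and $\log t=O(\log D+\log\log k)$. Hence $t>M^{M-1}$, and the construction fits in $\mathbb{R}^{d'}$.

Take $Z=X$ and $L=1$. Let $\chi_\pi$ be the incidence matrix of the lines in direction $\pi$. For $p\in X$, the entry $\theta(\xi)_p$ is the average of $\operatorname{sign}(\sum_{p'\in\ell}\xi_{p'})$ over the $M$ lines $\ell$ through $p$. Given $\xi_p$, these signs are independent. By symmetry, each has conditional mean $\kappa\xi_p$, where $M\kappa=\mathbb E|\sum_{p'\in\ell}\xi_{p'}|\le\sqrt M$. Thus $\mathbb E\,\theta(\xi)_p^2\le2/M$, and $\mathbb E\|\theta(\xi)\|^2\le2q$. Let $Y$ be the set given by Lemma 3.1.

Let $S$ be an absolute coreset of $P(Y)$. Move each $s\in S_i$ to the grid point given by Lemma 3.3, and let $\mu_i$ be the resulting weights on $X$. The move changes the label of $s$ in at most a fraction $4\beta(s)$ of the tests. By Theorem 2.4 (iii) and Lemma 3.4,

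$$\sum_i\|\mathbf 1_Y-\mu_i\|_*\le18\varepsilon W+8\sum_sw_s\beta(s)=O(\varepsilon+1/M)\,Kn.$$

Recall that $\varepsilon\le c_2/\sqrt M$. Choosing first $c_2$ and then $\varepsilon_0$ small enough makes the right side at most $c_0Kn/\sqrt M$. By Lemma 3.1, $|S|>c_0KqM=\Omega(H/\varepsilon^2)$. ■

## 4 Upper Bound

We use importance sampling [FL11], rescale the weights in each cluster as in [PSSW26], and analyze the result by chaining as in [CLSS22]. The quantity $H$ enters through Lemma 4.2.

### 4.1 Preliminaries

Let $P$ be a weighted set, and let $A$ be an optimal set of centers, which we again call anchors. For $p\in P$, let $a_p$ be a nearest anchor, and let $r_p=\|p-a_p\|$. Define

$$f_C(p)=\frac{\mathbf d(p,C)-\mathbf d(a_p,C)}{r_p}\in[-1,1],$$

with $f_C(p)=0$ if $r_p=0$. We write $f_c$ for $f_{\{c\}}$.

Besides symmetrization, Dudley's entropy integral and the bounded differences inequality [BLM13], we use three known facts. Here $0<\alpha\le1$.

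- **(F1)** Let $U$ be a finite set of unit vectors in $\mathbb{R}^d$. In the seminorm $\max_{u\in U}|\langle u,\cdot\rangle|$, the unit sphere has an $\alpha$-net whose size has logarithm $O(\min\{d\log(2/\alpha),\ \alpha^{-2}\log(2|U|)\})$. This combines the volume bound with the dual Sudakov inequality [LT91].
- **(F2)** For $J\ge V\ge2$, any $J$ polynomials of degree at most two in $V$ variables have at most $(100J/V)^V$ sign patterns [Mat02, Section 6.2].
- **(F3)** A class of functions into $[-1,1]$ with pseudo-dimension at most $V$, where $V\ge1$, has an $\alpha$-cover of size $(2/\alpha)^{O(V)}$ in $L_2$ of any probability measure [Hau95].

In the next three lemmas, $p_1,\ldots,p_m$ are points of $P$, possibly repeated, with anchors $a_i$ and radii $r_i>0$.

**Lemma 4.1** *The vectors $(f_c(p_i))_{i\le m}$, for $c\in\mathbb{R}^d$, have an $\alpha$-cover in $\ell_\infty$ whose size has logarithm $O(\log2m+\min\{d\log(2/\alpha),\ \alpha^{-2}\log2m\})$.*

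*Proof:* We snap the center to a fan of rays. Let $Q$ consist of the $p_i$ and their anchors, and let $U$ be the set of normalized nonzero differences of points of $Q$. Let $\alpha'$ be a small constant multiple of $\alpha$. Write $c=o+sv$, where $o$ is a point of $Q$ nearest to $c$, $s\ge0$ and $\|v\|=1$. Replace $v$ by a nearest vector $v'$ in the $\alpha'$-net of (F1), and let $c'=o+sv'$.

For $x\in Q$ we have $s\le\|x-c\|$ and $\|x-o\|\le2\|x-c\|$. Hence

$$\big|\|x-c'\|^2-\|x-c\|^2\big|=2s\,|\langle x-o,v-v'\rangle|\le4\alpha'\|x-c\|^2.$$

Now observe that

$$f_c(p_i)=\frac{\langle(p_i-a_i)/r_i,\ p_i+a_i-2c\rangle}{\|p_i-c\|+\|a_i-c\|}.$$

The denominator is at least $2s$, and changes by a factor within $1\pm4\alpha'$. The numerator changes by at most $2\alpha's$. Thus $f_c(p_i)$ changes by $O(\alpha')$.

Along one ray, $f_{c'}(p_i)$ is a semialgebraic function of $s$ of constant complexity. Its rounding to a multiple of $\alpha'$ therefore changes $O(1/\alpha')$ times. So each ray contributes $O(m/\alpha')$ rounded vectors. The number of rays is at most $2m$ times the size of the net. ■

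For $C=(c_1,\ldots,c_k)$ and $a\in A$, let $b_{aj}=\|a-c_j\|-\mathbf d(a,C)$. Then

$$f_C(p_i)=\min_j\big(f_{c_j}(p_i)+b_{a_ij}/r_i\big).\tag{2}$$

**Lemma 4.2** *Fix $\phi_1,\ldots,\phi_k\in[-1,1]^m$. As $C$ varies, the functions $i\mapsto\min_j(\phi_j(i)+b_{a_ij}/r_i)$ take values in $[-1,1]$ and have pseudo-dimension $O(H)$.*

*Proof:* The first claim holds because $\min_jb_{aj}=0$. Suppose that $n$ indices, with thresholds $\theta_i$, are shattered. The value at $i$ is at most $\theta_i$ exactly when, for some $j$,

$$b_{a_ij}\le\beta_{ij},\qquad\text{where }\beta_{ij}=r_i(\theta_i-\phi_j(i)).$$

For each pair $(a,j)$, list the shattered indices with anchor $a$ by decreasing $\beta_{ij}$. These lists do not depend on $C$. The indices that satisfy the inequality form a prefix of the list, of some length $L_{aj}$. The subset cut out by $C$ is the union of these prefixes.

Choose a subset of the $n$ indices uniformly at random. In each list, the longest prefix contained in the subset has expected length at most one. By Markov's inequality, at least $2^{n-1}$ subsets must therefore be cut out with $\sum L_{aj}\le2k^2$. We count the matrices $(L_{aj})$ that occur with this bound.

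Let $s=\lceil k/D\rceil$. The quotients $\lfloor L_{aj}/s\rfloor$ sum to at most $2kD$. They can be chosen in at most $\binom{k^2+2kD}{2kD}=2^{O(H)}$ ways. Once they are fixed, the matrix is determined by at most $k^2s$ fixed inequalities of the form $\|a-c_j\|\le\delta_a+\beta$, where $\delta_a=\mathbf d(a,C)$. Each is decided by the signs of $\delta_a+\beta$ and $\|a-c_j\|^2-(\delta_a+\beta)^2$.

Only the distances from the centers to $A$ matter, and $A$ spans a flat of dimension less than $k$. We may thus take all the centers in one fixed $D$-dimensional flat containing $A$. Treating the $\delta_a$ as free variables leaves at most $2kD$ variables. By (F2), there are $(O(ks/D))^{2kD}=2^{O(H)}$ sign patterns. We conclude that $2^{n-1}\le2^{O(H)}$. ■

**Lemma 4.3** *Let $H_m=H+k\log2m+k\min\{d,\log^32m\}$. For every $\lambda\in\mathbb{R}^m$, every $l\in\{0,1,2\}$, and independent random signs $\sigma_i$,*

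$$\mathbb E\sup_C\Big|\sum_i\sigma_i\lambda_if_C(p_i)^l\Big|=O\big(\sqrt{H_m}\,\|\lambda\|\big).$$

*Proof:* The cases $l=0$ and $\lambda=0$ are immediate. Otherwise, give the index $i$ probability $\lambda_i^2/\|\lambda\|^2$. In (2), replace each $f_{c_j}$ by a vector from Lemma 4.1, clipped to $[-1,1]$. For each choice of these $k$ vectors, apply Lemma 4.2 and (F3). The functions $f_C$ then have an $\alpha$-cover in $L_2$ whose size has logarithm

$$O\big(H\log(2/\alpha)+k\log2m+k\min\{d\log(2/\alpha),\ \alpha^{-2}\log2m\}\big).$$

The same holds for their squares. Apply Dudley's integral over $m^{-1/2}\le\alpha\le1$. By Cauchy–Schwarz, the error remaining below this scale is $O(\|\lambda\|)$. ■

### 4.2 Construction

If $\rho_{\rm opt}=0$, then $P$ has at most $k$ points and is its own coreset. Otherwise, split $P$ into clusters $P_a$ according to the anchors. A cluster of price zero is a single point, and we keep it. For each other cluster, let $W_a=w(P_a)$, and define $R_a$ by $W_aR_a^z=\sum_{p\in P_a}w_pr_p^z$. For $p\in P_a$, put

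$$\tau_p=r_p/R_a,\qquad u_p=2/(1+\tau_p^z).$$

Let $N=c_3(H+k\log^3(2/\varepsilon))/\varepsilon^2$, for a large constant $c_3$. From $P_a$, draw

$$N_a=\big\lceil N\big(1/k+W_aR_a^z/\rho_{\rm opt}^z\big)\big\rceil$$

independent samples, choosing $p$ with probability $w_p/(W_au_p)$. Give these samples weights proportional to $u_p$, with total $W_a$. Let $S$ be the resulting set. The total number of samples is $m\le3N$.

### 4.3 Correctness

**Theorem 4.4** *Let $k,d\ge1$ and $0<\varepsilon<1$. For both $k$-median and $k$-means, every weighted set $P\subseteq\mathbb{R}^d$ has an absolute $(k,\varepsilon)$-coreset consisting of $O((H+k\log^3(2/\varepsilon))/\varepsilon^2)$ points of $P$.*

*Proof:* For $0\le l\le z$, let $M_{a,l}$ be the weighted mean of $(\tau_pf_C(p))^l$ over $P_a$. Note that $|M_{a,l}|\le1$. Let

$$e_{a,l}=\frac1{N_a}\sum_{p\text{ sampled from }P_a}u_p(\tau_pf_C(p))^l\ -\ M_{a,l}.$$

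This has expectation zero, and $u_p\tau_p^l\le2$.

Fix a unit vector $(\theta_a)$, and consider $\sup_C|\sum_a\theta_a\sqrt{N_a}\,e_{a,l}|$. By symmetrization and Lemma 4.3, its expectation is $O(\sqrt{H_m})$. (Samples with $r_p=0$ contribute only when $l=0$, where the bound is immediate.) Changing one sample from $P_a$ changes the supremum by at most $4|\theta_a|/\sqrt{N_a}$. It therefore exceeds its expectation by $x$ with probability at most $e^{-x^2/8}$.

Take a union bound over $l$ and over a $1/2$-net of at most $5^k$ unit vectors. With probability at least $3/4$,

$$\sum_aN_ae_{a,l}^2=O(H_m)\quad\text{for all }C\text{ and }l.$$

Since $H\ge k\log2k$, we have $N_a\ge c_3\log2k$. By Hoeffding's inequality, with probability at least $3/4$ we also have $|e_{a,0}|\le1/2$ for all $a$. Fix an outcome with both properties.

After the weights are rescaled, the error in the mean $M_{a,l}$ is

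$$E_{a,l}=\frac{e_{a,l}-M_{a,l}\,e_{a,0}}{1+e_{a,0}}.$$

Thus $\sum_aN_aE_{a,l}^2=O(H_m)$. Using $m\le3N$ and $\log^32k=O(k)$, we get $H_m=O(H+k\log^3(2/\varepsilon)+k\log^3c_3)$. For large $c_3$, the choice of $N_a$ now gives

$$\sum_aW_aR_a^zE_{a,l}^2\le(\varepsilon/5)^2\rho_{\rm opt}^z.\tag{3}$$

For $p\in P_a$ we have $\mathbf d(p,C)=\delta_a+R_a\tau_pf_C(p)$, where $\delta_a=\mathbf d(a,C)$. The weight of each cluster is preserved exactly. So for $z=1$ the error is $|\sum_aW_aR_aE_{a,1}|$, which is at most $\varepsilon\rho_{\rm opt}$ by (3) and Cauchy–Schwarz.

For $z=2$, the triangle inequality gives $(\sum_aW_a\delta_a^2)^{1/2}\le\rho_C(P)+\rho_{\rm opt}\le2\rho_C(P)$. By (3) and Cauchy–Schwarz,

$$\big|\rho_C(S)^2-\rho_C(P)^2\big|=\Big|\sum_aW_a\big(2\delta_aR_aE_{a,1}+R_a^2E_{a,2}\big)\Big|\le\frac{4\varepsilon}5\rho_C(P)\rho_{\rm opt}+\frac\varepsilon5\rho_{\rm opt}^2.$$

The right side is at most $\varepsilon\rho_C(P)\rho_{\rm opt}$. Dividing by $\rho_C(S)+\rho_C(P)$ completes the proof. ■

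## 5 Conclusions

Theorems 3.5 and 4.4 determine the size of absolute coresets up to a constant factor, for small $\varepsilon$, $k\ge32$ and $D\ge2^{1/\varepsilon^3}\log\log k$. In the much wider range of Theorem 3.2, the remaining gap is polylogarithmic in $1/\varepsilon$ and independent of $k$ and $d$. Some condition on the dimension is necessary, since $O(k/\varepsilon)$ points suffice for $k$-median on the line [HK07]. Our lower bounds use very expensive sets of centers, and they give no new bounds for relative error.

We leave the following questions open.

1. Is a logarithmic loss in $1/\varepsilon$ necessary when $k$ and $d$ are only polynomial in $1/\varepsilon$?

2. Do negative weights help? The proof of Theorem 2.4 relies on positivity.

3. Suppose that the error $\varepsilon\rho_{\rm opt}$ is required only when $\rho_C(P)\le R\rho_{\rm opt}$. How does the optimal size grow with $R$?

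## References

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CKM18] M. Csikós, A. Kupavskii, and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

[CLS+22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, and O. A. Sheikh-Omar. Improved coresets for Euclidean $k$-means. In *Proc. NeurIPS*, 2022.

[CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In *Proc. 54th ACM Sympos. Theory Comput.*, 2022.

[FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. 43rd ACM Sympos. Theory Comput.*, 2011.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

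[HHH23] L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 253, 2023.

[HHLX26] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[HK07] S. Har-Peled and A. Kushal. Smaller coresets for $k$-median and $k$-means clustering. *Discrete Comput. Geom.*, 37:3–19, 2007. Theorem numbers refer to the version of November 29, 2004.

[HLW24] L. Huang, J. Li, and X. Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In *Proc. 56th ACM Sympos. Theory Comput.*, 2024.

[HM04] S. Har-Peled and S. Mazumdar. Coresets for $k$-means and $k$-median clustering and their applications. In *Proc. 36th ACM Sympos. Theory Comput.*, 2004.

[KMP16] A. Kupavskii, N. H. Mustafa, and J. Pach. New lower bounds for $\varepsilon$-nets. In *Proc. 32nd Sympos. Comput. Geom.*, 2016.

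[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LWW20] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. In *Proc. 31st ACM-SIAM Sympos. Discrete Algorithms*, 2020.

[Mat02] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[PSS26] M. Prabhu, C. Schwiegelshohn, and S. Shyam. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.

[PSSW26] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.

[PT13] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26:645–658, 2013.
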